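# Undetected Disagreement Concerning Effect-Measure Modification with Three or More Outcome Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Effect measures can disagree about which of two strata responds more strongly to an exposure. For a binary outcome, Shannin and Brumback showed that agreement of the two relative risks forces agreement of four other common measures. We determine how far this reduction extends when two groups are compared on an outcome with a fixed number $m\ge3$ of categories. Call a measure attenuating if nondifferential outcome misclassification never increases it. For any $k$ attenuating measures, there are two strata such that none of the measures favors the first, yet its best attainable risk difference at some common pooled risk is larger by at least $2/(k+\sqrt2)^2$. This constant is exact for every $k$, and we give measures attaining it. If the measures must be $f$-divergences, the best value is $(\log2+o(1))/k$. We also treat uniformly sampled risks and arbitrary measurable effect measures. As a test of whether every attenuating measure ranks a given stratum at least as high as the other, agreement of $k$ measures has optimal error probability of order $k^{-2}$. The best rule of any kind based on their $k$ directions has error probability $e^{-\Theta(k)}$. The constants in these two rates depend on $m$.

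**Keywords:** Relative Risks, Risk Difference, Outcome Misclassification, Blackwell Order, Heterogeneity of Treatment Effect

## 1 Introduction

A treatment that looks stronger in one subpopulation on one scale may look weaker there on another. Brumback and Berg studied this phenomenon for the relative risk, odds ratio, and risk difference. [1] Shannin and Brumback then found that two comparisons settle the matter for six measures. If the relative risk (RR) and the relative risk for the opposite outcome (represented by RR\*) agree, the odds ratio, risk difference, and both cumulative hazard ratios follow them. [2] A reader who knows two directions of modification can therefore infer the rest without seeing any risks.

Many outcomes have a third category. A patient may recover, die, or remain in the hospital. We ask whether some longer list of effect measures can then do the work of the two relative risks and, if not, how close a list of length $k$ can come.

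We call a measure *attenuating* if misclassifying the outcome in the same way in both groups never increases it. For a binary outcome, the two relative risks control all such measures. When none of them favors stratum $P$ over stratum $Q$, we say that $Q$ *dominates* $P$. This is Blackwell's order. [3] Kuramochi proved that no finite list of functions characterizes that order on the class of all finite outcome sets. [4] His theorem does not quantify the error of a finite list.

We find the smallest worst-case error exactly. On the risk difference scale, it is $2/(k+\sqrt2)^2$ for $k$ attenuating measures and any number $m\ge3$ of categories. The best two measures can thus hide a reversal of 17 percentage points, and it takes thirteen to bring this down to one point.

The failure is not confined to special tables or to attenuating measures. When risks are sampled uniformly, as in [2], agreement of any $k$ measurable effect measures misjudges dominance with probability at least a constant times $k^{-2}$, and this rate is attained. Even an arbitrary rule applied to the $k$ directions errs with positive probability. For a binary outcome, all of these errors are zero at $k=2$.

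We proceed as follows. Section 2 defines attenuating measures and relates them to the relative risks. Section 3 introduces the penalized risk difference and illustrates it on a hypothetical trial. Section 4 proves the exact worst-case bound. Section 5, completed by Appendix A, treats uniformly sampled risks. Section 6 discusses earlier work and applications. Appendix B finds the asymptotically best bound for $f$-divergences.

## 2 Attenuating Effect Measures

A *stratum* $P=(p,q)$ consists of two probability vectors of length $m$, giving the outcome distributions under control and exposure. An *effect measure* is any function from strata to $[-\infty,\infty]$. A measure $E$ *favors* $P$ over $Q$ if $E(P)>E(Q)$.

For $Q=(p',q')$, we write $P\preceq Q$ if $p=p'K$ and $q=q'K$ for some $m\times m$ row-stochastic matrix $K$. In words, nondifferential misclassification can turn $Q$ into $P$. We call $E$ *attenuating* if $P\preceq Q$ implies $E(P)\le E(Q)$. Relabelling categories is a reversible misclassification, so attenuating measures describe the strength of an effect and ignore its sign.

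### 2.1 The Risk Difference Profile

An *endpoint* is a vector $r\in[0,1]^m$, under which a patient in category $i$ counts as a case with probability $r_i$. Ordinary dichotomizations have every $r_i\in\{0,1\}$. Let
$$w_i=\frac{p_i+q_i}{2},\qquad t_i=\frac{q_i-p_i}{q_i+p_i},$$
with $t_i=0$ for an empty category. The endpoint has pooled risk $\sum w_ir_i$ and risk difference $\sum 2t_iw_ir_i$. We define the *profile* $D_P(x)$ as the largest risk difference among endpoints with pooled risk $x$.

The best endpoint fills the categories in decreasing order of $t_i$. Hence the graph of $D_P$ is a concave polygonal path from $(0,0)$ to $(1,0)$, in which category $i$ contributes a segment of width $w_i$ and slope $2t_i$. In particular,
$$0\le D_P(x)\le\min\{2x,\,2-2x\}.\tag{1}$$
Conversely, every such concave path with at most $m$ segments and slopes in $[-2,2]$ is a profile: take $p_i=w_i(1-t_i)$ and $q_i=w_i(1+t_i)$.

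Blackwell's theorem for two distributions states that $P\preceq Q$ if and only if every pair of control and exposure risks produced by an endpoint in $P$ is also produced by an endpoint in $Q$. [3] At pooled risk $x$, the attainable risk differences in $P$ form the interval $[-D_P(1-x),D_P(x)]$. Therefore
$$P\preceq Q\iff D_P(x)\le D_Q(x)\ \text{ for all }x\in[0,1].\tag{2}$$
Each value $D_P(x)$ is thus an attenuating measure, and $P\preceq Q$ holds exactly when no attenuating measure favors $P$.

We measure the failure of dominance by the *reversal*
$$\Delta(P,Q)=\max_{0\le x\le1}\,[D_P(x)-D_Q(x)].$$
It is the largest amount by which an endpoint in $P$ beats every endpoint in $Q$ with the same pooled risk. It also equals Le Cam's deficiency $\min_K\max\{\|p-p'K\|_1,\|q-q'K\|_1\}$, although our proofs do not use this. [5] The *hidden reversal* of a list of measures is
$$H(E_1,\dots,E_k)=\sup\{\Delta(P,Q):E_j(P)\le E_j(Q)\text{ for all }j\}.$$

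### 2.2 The Two Relative Risks

Let $\mathrm{RR}=\max_i q_i/p_i$ and $\mathrm{RR}^*=\max_i p_i/q_i$, with maxima over nonempty categories. For $m=2$, these are the two relative risks of [2], with the outcome labelled so that exposure does not lower its risk. The profile is then the triangle
$$D_P(x)=\min\left\{2\,\frac{\mathrm{RR}-1}{\mathrm{RR}+1}\,x,\ \ 2\,\frac{\mathrm{RR}^*-1}{\mathrm{RR}^*+1}\,(1-x)\right\},$$
where a fraction is read as 1 if its relative risk is infinite. By (2), $P\preceq Q$ exactly when neither relative risk favors $P$. Hence $H(\mathrm{RR},\mathrm{RR}^*)=0$ for a binary outcome. The same two-ratio comparison is familiar for diagnostic tests. [6] With this labelling, the theorem of Shannin and Brumback says that their other four measures are attenuating.

## 3 The Penalized Risk Difference

For a real number $c$, we define the *penalized risk difference*
$$\mathrm{PRD}_c(P)=\max_{0\le x\le1}\,[D_P(x)-2(x-c)^2].$$
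This is the best risk difference available after a charge for moving the pooled risk away from $c$. It is attenuating by (2).

### 3.1 Case Study: Recovery, Hospitalization, and Death

Table 1 describes a hypothetical trial. Treatment multiplies the chance of recovery by 10 in stratum $Q$ but only by 5 in stratum $P$. It divides the risk of death by the same factors.

| Stratum | Control | Treatment | RR | RR\* | $\mathrm{PRD}_{0.207}$ |
|---|---|---|---|---|---|
| $P$ | (0.15, 0.10, 0.75) | (0.75, 0.10, 0.15) | 5 | 5 | 0.48 |
| $Q$ | (0.02, 0.78, 0.20) | (0.20, 0.78, 0.02) | 10 | 10 | 0.18 |

*Table 1: Risks of recovery, hospitalization, and death. Both relative risks favor $Q$, while the penalized risk difference favors $P$.*

The risk difference for recovery is 0.60 in $P$, and no endpoint in $Q$ exceeds 0.18. The two relative risks have hidden a reversal of 0.42. A penalized risk difference detects this reversal, but we show next that every finite list of attenuating measures misses others.

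## 4 Theorem: With Three or More Categories, the Best $k$ Attenuating Measures Have Hidden Reversal Exactly $2/(k+\sqrt2)^2$.

**Theorem 1.** *Let $m\ge3$, $k\ge1$, and $h=1/(k+\sqrt2)$. Any attenuating measures $E_1,\dots,E_k$ satisfy*
$$H(E_1,\dots,E_k)\ge 2h^2=\frac{2}{(k+\sqrt2)^2}.$$
*Equality holds for $E_j=\mathrm{PRD}_{c_j}$, where $c_j=\frac12+(2j-k-1)h$.*

### 4.1 Any $k$ attenuating measures hide a reversal of at least $2h^2$.

We construct $k+1$ pairs of strata such that no attenuating measure detects the reversal in more than one pair. For $i=0,\dots,k$, let
$$x_i=\left(i+\tfrac1{\sqrt2}\right)h,\qquad y_i=2x_i(1-x_i)+h^2,\qquad \ell_i(x)=(2-4x_i)x+2x_i^2-h^2.$$
Since $h/\sqrt2\le x_i\le1-h/\sqrt2$, we have
$$\ell_i(0)=2x_i-y_i=2x_i^2-h^2\ge0,\qquad \ell_i(1)=2-2x_i-y_i=2(1-x_i)^2-h^2\ge0.\tag{3}$$

Let $P_i$ have the triangular profile with apex $(x_i,y_i)$. Let $Q_i$ have the profile $\min\{2x,\,2-2x,\,\ell_i(x)\}$. By (3), both are concave paths from $(0,0)$ to $(1,0)$ with slopes in $[-2,2]$. They have at most three segments, so both strata exist when $m\ge3$.

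Expanding gives
$$\ell_i(x_n)-y_n=2(x_n-x_i)^2-2h^2=2h^2\left[(n-i)^2-1\right].\tag{4}$$
For $n\ne i$, equations (3) and (4) put the apex of $P_n$ on or below the profile of $Q_i$. By concavity, the whole triangle lies there too. For $n=i$, the apex lies $2h^2$ above $\ell_i$. Thus
$$P_n\preceq Q_i\quad(n\ne i),\qquad \Delta(P_i,Q_i)\ge2h^2.$$

For each measure $E_j$, choose an index $n(j)$ maximizing $E_j(P_n)$. There are $k+1$ indices and only $k$ measures, so some index $i$ is never chosen. For every $j$,
$$E_j(P_i)\le E_j(P_{n(j)})\le E_j(Q_i).$$
No measure on the list favors $P_i$ over $Q_i$, so $H\ge2h^2$.

### 4.2 The $k$ penalized risk differences hide no reversal larger than $2h^2$.

Suppose that $\Delta=\Delta(P,Q)>2h^2$, and let the maximum be attained at $u\in(0,1)$. Let $\ell$ be the line carrying a segment of $D_Q$ whose domain contains $u$, and let $s\in[-2,2]$ be its slope. Then $\ell\ge D_Q$ on $[0,1]$ and $D_P(u)=\ell(u)+\Delta$. Put $z=u-s/4$.

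We first locate $z$. Since $\ell(0)\ge0$ and $\ell(1)\ge0$, inequality (1) gives
$$\Delta\le(2-s)u,\qquad \Delta\le(2+s)(1-u).$$
By the inequality of arithmetic and geometric means,
$$z+\tfrac12=u+\frac{2-s}4\ge\sqrt\Delta,\qquad \tfrac32-z=(1-u)+\frac{2+s}4\ge\sqrt\Delta.$$
Hence $|z-\frac12|<1-\sqrt2h=kh$. The intervals $[c_j-h,c_j+h]$ cover this range, so some $c=c_j$ satisfies $|z-c|\le h$.

For every $x\in[0,1]$,
$$\begin{aligned}D_Q(x)-2(x-c)^2&\le \ell(x)-2(x-c)^2\\&=\ell(u)-2(u-c)^2-4(z-c)(x-u)-2(x-u)^2\\&\le\ell(u)-2(u-c)^2+2(z-c)^2.\end{aligned}$$
On the other hand, $\mathrm{PRD}_c(P)\ge\ell(u)+\Delta-2(u-c)^2$. Subtracting,
$$\mathrm{PRD}_c(P)-\mathrm{PRD}_c(Q)\ge\Delta-2h^2>0.$$
One of the $k$ measures therefore favors $P$, as desired. ∎

### 4.3 Conclusion

For $m\ge3$ and $0<\varepsilon<1$, the least number of attenuating measures with hidden reversal at most $\varepsilon$ is
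$$\left\lceil\sqrt{2/\varepsilon}-\sqrt2\,\right\rceil.$$
The answer does not depend on $m$, so the whole difficulty arrives with the third category.

| Number of measures | 1 | 2 | 3 | 6 | 13 | 44 |
|---|---|---|---|---|---|---|
| Least hidden reversal | 0.343 | 0.172 | 0.103 | 0.036 | 0.0096 | 0.00097 |

*Table 2: Values of $2/(k+\sqrt2)^2$.*

Our construction has infinite relative risks, but they are not essential. Suppose we admit only strata with $\mathrm{RR},\mathrm{RR}^*\le R$, where $R>1$, and let $\rho=(R-1)/(R+1)$. The admitted profiles are exactly $\rho$ times the unrestricted ones. Scaling preserves the order (2) and multiplies reversals by $\rho$, so the exact answer becomes $2\rho/(k+\sqrt2)^2$.

## 5 Theorem: With Three or More Categories and Uniformly Sampled Risks, Finitely Many Directions Cannot Determine Dominance.

Some useful measures are not attenuating. An example is the relative risk of one fixed category. We now allow all measurable effect measures, and we sample the four probability vectors of $P$ and $Q$ independently and uniformly from the simplex. For $m=2$, this is the sampling model of [2].

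The *direction* of $E_j$ records whether $E_j(P)$ is less than, equal to, or greater than $E_j(Q)$. A *rule* is a function of the $k$ directions that either asserts or denies $P\preceq Q$. It *errs* when its answer is false. The *agreement rule* asserts $P\preceq Q$ exactly when no $E_j$ favors $P$.

**Theorem 2.** *For each $m\ge3$, there are constants $c_m,C_m>0$ such that the following hold for every $k\ge1$ under uniform sampling.*

*(a) The infimum of the error probability of the agreement rule, over all lists of $k$ measurable effect measures, lies between $c_mk^{-2}$ and $C_mk^{-2}$.*

*(b) The infimum over all such lists and all rules lies between $e^{-C_mk}$ and $C_me^{-c_mk}$.*

We prove (a) here and (b) in Appendix A. We write $|W|$ for the Lebesgue measure of a set $W$.

### 5.1 Agreement of the penalized risk differences errs with probability $O(k^{-2})$.

By Theorem 1, the agreement rule for these measures errs only if $0<\Delta(P,Q)\le2h^2$. The function $D_P-D_Q$ is convex on each segment of $D_P$, so its positive maximum is attained at an interior vertex of $D_P$. That vertex consists of the pooled risk $x_A$ and risk difference $y_A$ of some nonempty proper set $A$ of categories.

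Fix such a set, with $n$ elements. Its control and exposure risks are independent $\mathrm{Beta}(n,m-n)$ variables, each with density at most $m-1$. The change of variables to $(x_A,y_A)$ has Jacobian 1. Given $Q$, the band $D_Q(x)<y\le D_Q(x)+2h^2$ has area $2h^2$. Summing over $A$ bounds the error probability by $(2^m-2)(m-1)^2\cdot2h^2$.

### 5.2 Deciding dominance includes deciding whether a point lies below a line.

**Lemma.** *Let $m\ge3$ and $S=[-2,2]^2$. There is $\kappa_m>0$ with the following property. For every measurable set $\mathcal W$ of pairs of strata, there are continuous families $P(x,y)$ and $Q(a,b)$ indexed by $S$ such that*
$$P(x,y)\preceq Q(a,b)\iff y\le ax+b$$
*and $\Pr(\mathcal W)\ge\kappa_m|W|$, where $W=\{(x,y,a,b)\in S\times S:(P(x,y),Q(a,b))\in\mathcal W\}$.*

Proof: Consider the open set of strata with positive entries and $t_1>\dots>t_m$. It has two smooth coordinate systems. The first lists the $m-1$ interior vertices of the profile. The second lists the $2m-2$ free coefficients of the $m$ lines carrying its segments, the outer lines being required to pass through $(0,0)$ and $(1,0)$. The uniform distribution has a positive continuous density in each system. We use vertices for $P$ and lines for $Q$. By (2) and concavity, $P\preceq Q$ exactly when every interior vertex of $P$ is on or below every line of $Q$.

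Choose $m$ distinct points of $[0,1]$, including $0$, $\frac12$, and $1$. Let the profile of $Q^\circ$ be the minimum of the tangents to the parabola $u(1-u)$ at these points. Let $P^\circ$ have its $m-1$ interior vertices on the same parabola, with one at $(\frac12,\frac14)$ and none at any other point of tangency.

At $(P^\circ,Q^\circ)$, all the vertex-line inequalities are strict except the one between $(\frac12,\frac14)$ and the horizontal tangent. That inequality alone therefore decides dominance in a neighborhood of $(P^\circ,Q^\circ)$. Write the relevant vertex and line as
$$\left(\tfrac12+\lambda x,\ \tfrac14+\lambda^2y\right),\qquad u\mapsto\tfrac14+\lambda a\left(u-\tfrac12\right)+\lambda^2b.$$
The inequality becomes $y\le ax+b$.

Fix $\lambda>0$ and a closed box for the remaining coordinates, both small enough that all $(x,y,a,b)\in S\times S$ stay in the neighborhood. These choices depend only on $m$, and the density is bounded below on the resulting compact set. By Fubini's theorem, some value of the remaining coordinates gives a slice with $|W|\le\Pr(\mathcal W)/\kappa_m$. ∎

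We apply the Lemma to the set of pairs on which a rule errs. Write $F_j(x,y)=E_j(P(x,y))$ and $G_j(a,b)=E_j(Q(a,b))$. It remains to bound $|W|$ from below.

### 5.3 For the agreement rule, $|W|>1/(256k^2)$.

Let $\delta=1/(64k^2)$, and suppose that $|W|\le\delta/4$. We use a random version of the construction in Section 4.1. Independently draw $\alpha,\beta,u_1,u_2$ uniformly from $(0,1)$ and $e_1,e_2$ uniformly from $(0,\delta)$. For $i=1,2$, define a point and the coefficients of a line by
$$Z_i=(u_i,\ \beta+\alpha u_i-u_i^2),\qquad L_i=(\alpha-2u_i,\ \beta+u_i^2-e_i).$$
All of these lie in $S$. For $(x,y)=Z_i$ and $(a,b)=L_n$, we have
$$ax+b-y=(u_i-u_n)^2-e_n.\tag{5}$$
In particular, dominance fails at $(Z_i,L_i)$. Let $J_i$ be the least $j$ with $F_j(Z_i)>G_j(L_i)$, and let $J_i=0$ if there is none.

*The same measure often detects both reversals.* If $J_1=0$, then $(Z_1,L_1)\in W$. The map $(\alpha,\beta,u_1,e_1)\mapsto(Z_1,L_1)$ is injective with absolute Jacobian 1, so $\Pr(J_1=0)\le|W|/\delta\le\frac14$. Given $(\alpha,\beta)$, the indices $J_1$ and $J_2$ are independent and identically distributed. The Cauchy–Schwarz inequality gives
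$$\Pr(J_1=J_2\ne0)\ge\frac1k\,\mathbb E\left[\Pr(J_1\ne0\mid\alpha,\beta)^2\right]\ge\frac{9}{16k}.\tag{6}$$

*Detecting two distant reversals forces an error.* Suppose that $J_1=J_2=j\ne0$ and $|u_1-u_2|\ge\sqrt\delta$. If $G_j(L_2)\le G_j(L_1)$, then $F_j(Z_1)>G_j(L_2)$. Otherwise, $F_j(Z_2)>G_j(L_1)$. The rule thus denies dominance at one of the two crossed pairs. By (5), dominance holds at both, so one of them lies in $W$.

For fixed $e_2$, the map $(\alpha,\beta,u_1,u_2)\mapsto(Z_1,L_2)$ has absolute Jacobian $2|u_1-u_2|$. It is at most two-to-one, since $u_1=x$, equation (5) leaves at most two values of $u_2$, and each determines $\alpha$ and $\beta$. Hence
$$\Pr\left((Z_1,L_2)\in W,\ |u_1-u_2|\ge\sqrt\delta\right)\le|W|/\sqrt\delta.$$
The same bound holds for $(Z_2,L_1)$. Since $\Pr(|u_1-u_2|<\sqrt\delta)\le2\sqrt\delta$, we obtain
$$\Pr(J_1=J_2\ne0)\le2\sqrt\delta+\frac{2|W|}{\sqrt\delta}\le\frac52\sqrt\delta=\frac5{16k}.$$
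This contradicts (6). Together with the Lemma and Section 5.1, it proves Theorem 2(a). ∎

## 6 Discussion

The reduction found by Shannin and Brumback works because the profile of a binary outcome is a triangle, and the two relative risks give the slopes of its sides. A third category adds a middle segment that can both move and tilt. Dominance then depends on whether a freely moving point lies below a freely moving line, which finitely many directions cannot determine.

### 6.1 Proofs

Several ingredients of our proofs are borrowed. The pattern $P_n\preceq Q_i$ for $n\ne i$, with its counting argument, is the standard example of Dushnik and Miller. [7] The penalized risk difference is a Moreau envelope of the profile, up to sign. [8] Sampling a convex curve by position and slope together, as $z=u-s/4$ does, is the idea behind Dudley's approximation of convex sets. [9] The splitting into rectangles in Appendix A follows the treatment of comparison queries by Chattopadhyay, Lovett, and Vinyals. [10] The Fourier estimate there is the classical smoothing estimate for the Radon transform.

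### 6.2 Comparison with existing literature

Kuramochi's theorem is the closest earlier result, and the qualitative impossibility of a finite complete list on general finite outcomes is his. [4] His proof also reduces to two distributions and finds finite subsets of unbounded order dimension. Related impossibility theorems concern strictly monotone functions for majorization [11] and continuous faithful monotones in quantum resource theories. [12]

These theorems concern exact characterization. Theorem 1 gives the best approximation for every $k$, using only three categories. Theorem 2 allows nonmonotone measures, errors of both kinds, and rules other than agreement. To our knowledge, these bounds and the constant in Appendix B are new.

### 6.3 How to apply

If risks are available, researchers can check dominance by plotting the two profiles. If a fixed list of attenuating summaries is required, the penalized risk differences give the best possible guarantee. Familiar summaries such as the total variation, squared Hellinger, and Kullback–Leibler divergences are less economical. By Appendix B, a tolerance of $\varepsilon$ needs about $(\log2)/\varepsilon$ well-chosen $f$-divergences, compared with about $\sqrt{2/\varepsilon}$ penalized risk differences.

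Finite sufficient conditions still exist. If neither relative risk favors $P$ under any dichotomization of the categories, then Section 2.2 puts every vertex of $D_P$ on or below $D_Q$, so $P\preceq Q$. Theorem 2 shows that such a condition must miss some cases of dominance. The measures attaining Theorem 2(b) simply encode digits of the risks and their squares. Our results thus support the advice in [2] to report the risks themselves.

### 6.4 Future Research

- Theorem 2 determines rates for fixed $m$. We have not found its best constants or their growth with $m$.
- We treat risks as known. When they are estimated, the useful number of measures should depend on the sample size.

## Appendix A

This appendix proves Theorem 2(b).

### Every rule errs with probability at least $e^{-C_mk}$.

We keep the notation of Section 5.2. Let $V(x,y,a,b)$ equal $1$ where the rule denies dominance and $-1$ where it asserts dominance. For $0<\delta\le1$, let $\psi(u)=\operatorname{sign}(u)$ when $|u|<\delta$ and $\psi(u)=0$ otherwise. Set
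$$I=\int_{S\times S}V(x,y,a,b)\,\psi(y-ax-b).$$
Outside $W$, the integrand equals $|\psi(y-ax-b)|$. The integral of this absolute value is at least $2\delta$, as we see by restricting to $x,a\in[0,1]$ and $b\in[-1,0]$. Hence $I\ge2\delta-2|W|$.

Call $A\times B$ a *rectangle* if $A,B\subseteq S$ are measurable. We apply the first lemma below to each of the $k$ directions in turn. This partitions $S\times S$, up to a null set, into countably many rectangles on which $V$ is constant. Their measures $v_n$ satisfy
$$\sum_nv_n^{3/5}\le55^k\cdot256^{3/5}.$$
By the second lemma and $|\psi|\le1$, the contribution of rectangle $n$ to $I$ has absolute value at most
$$\min\{4\delta^{3/2}v_n^{1/2},\,v_n\}\le\left(4\delta^{3/2}v_n^{1/2}\right)^{4/5}v_n^{1/5}=4^{4/5}\delta^{6/5}v_n^{3/5}.$$
Since $4^{4/5}\cdot256^{3/5}<85$, we get $I\le85\cdot55^k\delta^{6/5}$. Taking $\delta=(85\cdot55^k)^{-5}$ gives $I\le\delta$, so $|W|\ge\delta/2$. The error probability is therefore at least $\frac12\kappa_m(85\cdot55^k)^{-5}$, as desired.

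#### Lemma: For each $j$, a rectangle of measure $v$ splits, up to a null set, into countably many rectangles on which direction $j$ is constant and whose measures satisfy $\sum v_n^{3/5}\le55v^{3/5}$.

Proof: Let the rectangle be $A\times B$, with $v>0$. Let $\tau$ be a median of the equal mixture of the distributions of $F_j$ on $A$ and $G_j$ on $B$, each under normalized Lebesgue measure. Split each of $A$ and $B$ into three parts according to whether its function is below, at, or above $\tau$.

The direction is constant on seven of the nine resulting rectangles. The exceptions are the rectangle with both functions below $\tau$ and the one with both above. In each exception, the fractions of $A$ and $B$ involved sum to at most 1, so the measure is at most $v/4$.

Repeat the splitting on the exceptions. After $d$ rounds, at most $2^d$ rectangles remain, each of measure at most $4^{-d}v$, so their total measure tends to zero. The finished rectangles satisfy
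$$\sum v_n^{3/5}\le7\sum_{d\ge0}2^d(4^{-d}v)^{3/5}=\frac{7v^{3/5}}{1-2^{-1/5}}<55v^{3/5}.\qquad∎$$

#### Lemma: On a rectangle $A\times B$ of measure $v$, we have $\left|\int_{A\times B}\psi(y-ax-b)\right|\le4\delta^{3/2}v^{1/2}$.

Proof: Let $g$ be the indicator of $B$, and let $T(x,y)=\iint\psi(y-ax-b)g(a,b)\,da\,db$. The Fourier transform of $T$ in $y$ is
$$\hat\psi(\xi)\int e^{-i\xi ax}\,\hat g(a,\xi)\,da,$$
where $\hat g$ is the transform of $g$ in $b$. Plancherel's theorem in both variables gives
$$\|T\|_2^2\le\sup_{\xi\ne0}\frac{2\pi|\hat\psi(\xi)|^2}{|\xi|}\,\|g\|_2^2.$$
The quantity $|\hat\psi(\xi)|=2\left|\int_0^\delta\sin(\xi u)\,du\right|$ is at most $2\delta$ and also at most $\delta^2|\xi|$. Multiplying these bounds gives $\|T\|_2^2\le4\pi\delta^3|B|$. The Cauchy–Schwarz inequality applied to $\int_AT$ finishes the proof. ∎

### Some rule errs with probability at most $C_me^{-c_mk}$.

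Let $n=\lfloor k/(6m-6)\rfloor$. Truncate each of a stratum's $2m-2$ free probabilities to $n$ binary digits. For each truncated value $r$, use as effect measures the $n$ digits of $r$ and the $2n$ digits of $r^2$. Fill any remaining places on the list with constants.

The direction of a zero-one measure determines the difference of its two values. The directions therefore determine $r_P-r_Q$ and $r_P^2-r_Q^2$. These give both $r_P$ and $r_Q$ unless the two are equal, which has probability $O(2^{-n})$. Apart from such ties, the rule knows which grid cube of side $2^{-n}$ contains $(P,Q)$. Let it assert dominance when that cube lies inside the set $\{P\preceq Q\}$.

This set is bounded, and it is semialgebraic because it is a projection of the set of solutions of $p=p'K$, $q=q'K$ with $K$ stochastic. Its boundary thus lies in the zero set of a nonzero polynomial. Within a fixed ball, the points at distance at most $\eta$ from such a zero set have volume $O(\eta)$. [13] The cubes meeting the boundary consequently have total probability $O(2^{-n})$. Apart from ties, the rule is correct on every other cube. ∎

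## Appendix B

We call a measure *additive* if $E(P)=\sum_{w_i>0}w_if(t_i)$ for a convex function $f:[-1,1]\to(-\infty,\infty]$. These include all $f$-divergences. [14] By Jensen's inequality, they are attenuating for every number of categories.

### Theorem 3: For $m\ge3$, the infimum of the hidden reversal over lists of $k$ additive measures is $(\log2+o(1))/k$ as $k\to\infty$.

Proof: Let $U_P(t)=\sum w_i|t_i-t|$. For each fixed $t$, this is an $f$-divergence plus a constant. As a function of $t$, it is convex, equals $|t|$ outside $(-1,1)$, and has a slope jump of $2w_i$ contributed at each $t_i$. Conversely, a convex piecewise linear function that equals $|t|$ outside $(-1,1)$ and has at most $m$ corners is $U_P$ for some stratum.

Since $\sum w_it_i=0$, for $|t|\le1$ we have
$$U_P(t)-t=\max_x\,[D_P(x)-2tx],\qquad D_P(x)=\min_{|t|\le1}\,[U_P(t)-t+2tx].$$
It follows that
$$\Delta(P,Q)=\max_{|t|\le1}\,[U_P(t)-U_Q(t)].\tag{7}$$

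*The upper bound.* Let $n=\lfloor(k+1)/2\rfloor$. Use the values of $U$ at the $2n-1$ nodes $\pm(2^{j/n}-1)$, $0\le j<n$, repeating one if $k$ is even. Suppose that $U_P\le U_Q$ at these nodes. We may add the nodes $\pm1$, where equality is automatic.

Between consecutive nodes $0\le\alpha<\beta$, convexity puts $U_P$ on or below the chord of $U_Q$. That chord exceeds $U_Q$ by at most $(\beta-\alpha)/2$ times the total weight of the categories of $Q$ with $\alpha<t_i<\beta$. This weight is at most $1/(1+\alpha)$, because $\sum w_i(1+t_i)=1$. The negative side is symmetric. By (7),
$$\Delta(P,Q)\le\frac{2^{1/n}-1}{2}=\frac{\log2+o(1)}k.$$

*The lower bound.* Fix $0<\theta<\frac14$, and let $0<\varepsilon<\theta^2$. For $|a|\le1-2\theta$, let $U_{Q_a}$ interpolate linearly the values $1$, $|a|+\theta$, $1$ at the points $-1$, $a$, $1$. This defines a stratum with three nonempty categories. On $[-1,1]$,
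$$U_{Q_a}(t)=\Lambda_a(t)+\omega(a)|t-a|,\qquad\omega(a)=\frac{1-|a|-\theta}{1-a^2}\ge\theta,$$
where $\Lambda_a$ is affine with slope in $(-1,1)$. Checking at the corners $-1,0,a,1$ shows that
$$U_{Q_a}(t)-|t|\ge\theta(1-|t|).\tag{8}$$
Since $\Lambda_a(\pm1)\le1-2\theta^2$, the function $U_{P_a}(t)=\max\{|t|,\Lambda_a(t)+\varepsilon\}$ also defines a stratum. On $[-1,1]$, the difference $g_a=U_{P_a}-U_{Q_a}$ is
$$g_a(t)=\max\{|t|-U_{Q_a}(t),\ \varepsilon-\omega(a)|t-a|\}.$$
Its maximum is $\varepsilon$, so $\Delta(P_a,Q_a)=\varepsilon$.

We claim that $g_a+g_b\le0$ whenever
$$|a-b|\min\{\omega(a),\omega(b)\}\ge2\varepsilon.\tag{9}$$
By symmetry, it suffices to consider $t$ with $g_a(t)>0$. There $g_a(t)=\varepsilon-\omega(a)|t-a|$, so $|t-a|<\theta$ and $1-|t|\ge\theta$. By (8), the first term in the maximum defining $g_b(t)$ is at most $-\theta^2<-g_a(t)$. By (9) and the triangle inequality, the second term is also at most $-g_a(t)$. This proves the claim.

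Now place $P_a$ and $P_b$ side by side, each with weight $\frac12$, to form a stratum with $2m$ categories. Do the same with $Q_a$ and $Q_b$. Under (9), the claim and (7) show that the second combined stratum dominates the first. Every additive measure therefore satisfies
$$E(P_a)+E(P_b)\le E(Q_a)+E(Q_b).$$
In particular, it cannot favor both $P_a$ over $Q_a$ and $P_b$ over $Q_b$.

Let $M_\theta$ be the integral of $\omega$ over $[-1+2\theta,1-2\theta]$. Choose $a_0<\dots<a_k$ dividing this interval into $k$ parts of equal integral, and let $\varepsilon=(1-\theta)M_\theta/(2k)$. The function $\omega$ is uniformly continuous and bounded below. Hence the length of each part, multiplied by the value of $\omega$ at either end, is $(1+o(1))M_\theta/k$ uniformly. For large $k$, we thus have $\varepsilon<\theta^2$, and every two of the $a_i$ satisfy (9).

Each of $k$ additive measures then detects at most one of the $k+1$ reversals, so $H\ge(1-\theta)M_\theta/(2k)$. Finally,
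$$\lim_{\theta\to0}M_\theta=\int_{-1}^1\frac{da}{1+|a|}=2\log2,$$
which gives the matching lower bound. ∎
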